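\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\toP}{\xrightarrow{P}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{\bf Efficient Estimation of Double Autoregressive Models via Normal Mixture QMLE with a Data-Driven Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the normal mixture quasi-maximum likelihood estimator (NM-QMLE) of the double autoregressive model of order $p$. Chen, Shi and Wang (2025) obtained a normal limit with a sandwich covariance matrix for a fixed number of components $K$. We let AIC, BIC or a similar criterion select $K$, and we bound the component variances below by a negative power of the sample size. We prove that the global maximizer of the quasi-likelihood is then semiparametrically efficient whenever the innovation has a finite fourth moment and finite Fisher information. The innovation density may be skewed, may have kinks and zeros, and need not be a normal mixture. No moment of the observations is required, and no identifiability, uniqueness or nonsingularity condition is placed on the mixture. The proof has two main steps. The likelihood equations for the component variances force the fitted score to converge to the true score. A permutation inequality then removes the effect of having estimated this score from the same data.
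\end{abstract}

\noindent{\it Keywords:} Double autoregression, Normal mixture, Information criterion, Semiparametric efficiency

\section{Introduction}

In the double autoregressive (DAR) model, the same lagged observations drive the conditional mean and the conditional variance. Its Gaussian likelihood theory is due to \citet{L2004,L2007}. The Gaussian quasi-maximum likelihood estimator (QMLE) stays consistent for other innovation laws, but it can lose much of the available information when these are skewed or heavy-tailed.

One response is to use a non-Gaussian working density. This generally biases the location and scale parameters \citep{NS1997}, and corrections were developed by \citet{FS2019} and, for DAR models, by \citet{GL2020}. Another response is to fit a normal mixture together with the model. \citet{LL2009} and \citet{HL2011} did so for GARCH and ARMA-GARCH models, and \citet{FS2023} showed for structural vector autoregressions that unrestricted finite normal mixtures avoid the bias. \citet{CSW2025} introduced the normal mixture QMLE (NM-QMLE) of the DAR($p$) model. For fixed $K$, their main theorems give consistency and asymptotic normality with a sandwich covariance matrix. They assume a finite variance of the observations, a unique and interior best approximating mixture, a location and scale identification condition, and nonsingular Hessian and score covariance matrices. They examine the selection of $K$ by simulation.

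This leaves open what the limit law is when $K$ is selected, and whether the method recovers all the information in the data. The benchmark is the semiparametric information bound. In time series, such bounds are known to be attainable under finite Fisher information by one-step procedures, which update a discretized preliminary estimator with a separately estimated score \citep{DKW1997}. The results that we know for methods which fit the density and the parameters jointly are more restrictive. \citet{C2015} proved efficiency of Bayes estimators based on normal mixtures in regression with symmetric errors. \citet{LM2026} proved efficiency of a profiled kernel likelihood in a linear model, assuming seven derivatives of the error density and a separation condition on the limiting criterion.

We answer both questions. With $K$ selected by AIC or BIC, the NM-QMLE itself attains the information bound (Theorem~\ref{thm2}), and the bound is consistently estimated from the fitted mixture (Theorem~\ref{thm1}). No preliminary estimator, sample splitting or trimming is used. The only smoothness assumption is finite Fisher information, which is needed to write down the bound. It replaces all the assumptions of \citet{CSW2025} listed above. The gain is strict: for Student innovations, no fixed $K$ covered by their theorem is efficient (Remark~\ref{remfixed}).

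The difficulty is that a likelihood controls the fitted density, while efficiency depends on its logarithmic derivative. Under our assumptions the fitted derivative has no guaranteed rate of convergence. Since normal densities solve the heat equation, the likelihood equation for a component variance is an inequality for a second derivative in space. The integration by parts used in score matching \citep{H2005} turns it into convergence of the location and scale scores. We then use that the fitted mixture depends only on the order statistics of the residuals. Conditioning on order statistics is a classical device in rank-based inference \citep{HS1967,HW2003}. We combine it with a change of measure to obtain a bound that holds simultaneously over a fine grid of parameter values.

\section{Methodology}

\subsection{Model Setup}

Write $Y_t=(y_{t-1},\dots,y_{t-p})^T$. We observe $y_{1-p},\dots,y_n$ from the DAR($p$) model
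\begin{equation}\label{model}
y_t=\phi^TY_t+\eta_t\sqrt{h_t},\qquad h_t=\omega+\sum_{j=1}^p\alpha_jy_{t-j}^2 .
\end{equation}
The innovations have an unknown density $g$ with mean zero and variance one. The parameter of interest is $\theta_1=(\phi^T,\omega,\alpha^T)^T$, with true value $\theta_{10}$. We also use the equivalent parameter $(\beta,\omega)$, where
\[
\gamma=\alpha/\omega,\qquad \beta=(\phi^T,\gamma^T)^T,\qquad h_t=\omega v_t(\gamma),\qquad v_t(\gamma)=1+\sum_{j=1}^p\gamma_jy_{t-j}^2 .
\]
The parameter space is given by $\beta\in\cB\subset\R^p\times(0,\infty)^p$ and $\omega>0$.

\subsection{Normal Mixture Quasi-Maximum Likelihood Estimation}

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. As in \citet{CSW2025}, the working density is
\[
g_{\theta_2}(x)=\sum_{k=1}^Kp_k\varphi_{\sigma_k}(x-\mu_k),\qquad
\sum_kp_k=1,\quad \sum_kp_k\mu_k=0,\quad \sum_kp_k(\mu_k^2+\sigma_k^2)=1,
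\]
where $\theta_2$ collects the weights $p_k\ge0$, the means and the standard deviations. The quasi-likelihood of $\theta=(\theta_1,\theta_2)$ is
\[
L_n(\theta)=\prod_{t=1}^nh_t^{-1/2}g_{\theta_2}\{\eta_t(\theta_1)\},\qquad \eta_t(\theta_1)=(y_t-\phi^TY_t)/\sqrt{h_t}.
\]
Some restriction on $\theta_2$ is needed. A collapsing component makes $L_n$ unbounded, and a remote component of tiny weight makes the moment constraints ineffective. Put $S_n^2(\theta_1)=n^{-1}\sum_t\eta_t^2(\theta_1)$ and fix $\kappa>0$. In place of a fixed compact set, we require
\begin{equation}\label{constr}
\sigma_k\ge n^{-\kappa}S_n(\theta_1),\qquad |\mu_k|\le n^{1/4}S_n(\theta_1),\qquad k=1,\dots,K .
\end{equation}
Let $\hat\theta_{n,K}$ be a global maximizer of $L_n$ subject to \eqref{constr}. The choice $\kappa=1/7$ satisfies all the conditions below, whatever $g$ is.

\section{Determining the number of components in NM-QMLE}

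Let $\hat K$ minimize, over all $K\ge1$,
\begin{equation}\label{IC}
-2\log L_n(\hat\theta_{n,K})+c_nD_K,\qquad D_K=2p+1+3(K-1).
\end{equation}
Here $c_n$ is deterministic and $0\le c_n\le C_0\log n$ for some constant $C_0$. This includes AIC ($c_n=2$) and BIC ($c_n=\log n$). It also includes $c_n=0$, which gives a version of the Gaussian convolution sieve of \citet{GH1982}. From now on the NM-QMLE is $\hat\theta_{n,\hat K}$, with ties broken in any measurable way. We write $\hat\theta_1$, $\hat\beta$, $\hat\omega$ and $\hat g$ for its parts, and $\hat\eta_t=\eta_t(\hat\theta_1)$.

The estimator exists almost surely for $n>p$. By Carath\'eodory's theorem, at most $n+3$ of the components of a mixture suffice to reproduce its first two moments and its values at the residuals. For given $K$, the likelihood is a continuous function of $\beta$, $p_k$, $\mu_k/S_n$ and $\sigma_k/S_n$, and these determine $\omega$. Values of $\sigma_k/S_n$ above $n^{1/2}+n^{1/4}$ can be lowered without loss, so the maximization is over a compact set.

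\section{Asymptotic properties of NM-QMLE}

We make the following assumptions.

\medskip
\noindent\textbf{Assumption A1.} $\cB$ is compact and convex, and $\beta_0$ lies in its interior.

\noindent\textbf{Assumption A2.} $\{y_t\}$ is a strictly stationary and ergodic solution of \eqref{model}.

\noindent\textbf{Assumption A3.} The $\eta_t$ are i.i.d.\ with density $g$, mean zero and variance one, and $\eta_t$ is independent of $\{y_j:j<t\}$.

\noindent\textbf{Assumption A4.} $g$ is absolutely continuous and $\int(1+x^2)(g'/g)^2g\,dx<\infty$.

\noindent\textbf{Assumption A5.} $\E\eta_t^4<\infty$.
\medskip

For a density $f$, put $\psi_f=-f'/f$ on $\{f>0\}$ and $\xi_f(x)=(\psi_f(x),\,x\psi_f(x)-1)^T$. Let $\Sigma=\E\,\xi_g(\eta_t)\xi_g(\eta_t)^T$, $m_3=\E\eta_t^3$ and $\zeta_t=\eta_t^2-1-m_3\eta_t$. The score for $\theta_1$ is $G_t\xi_g(\eta_t)$, where
\[
G_t=\Big(\frac1{\sqrt{h_t}}\frac{\partial(\phi^TY_t)}{\partial\theta_1},\ \frac12\frac{\partial\log h_t}{\partial\theta_1}\Big)\Big|_{\theta_1=\theta_{10}} .
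\]
The scores for $g$ are the functions of $\eta_t$ orthogonal to $1$, $\eta_t$ and $\eta_t^2$. Removing the projection on this space gives the efficient score and information
\begin{equation}\label{eff}
\tilde\ell_t=(G_t-\E G_t)\,\xi_g(\eta_t)+(\E G_t)\begin{pmatrix}\eta_t-m_3\zeta_t/\E\zeta_t^2\\ 2\zeta_t/\E\zeta_t^2\end{pmatrix},\qquad \tilde I=\E\,\tilde\ell_t\tilde\ell_t^T .
\end{equation}
As usual, an estimator is called semiparametrically efficient if it is asymptotically linear with influence function $\tilde I^{-1}\tilde\ell_t$. The matrix $\tilde I^{-1}$ is the lower bound of the convolution theorem for regular estimators \citep{BKRW1993,DKW1997}. To describe the part that concerns $\beta$, define the $2p$-vectors $X_t,Z_t$ and the $2p\times2$ matrix $W_t$ by
\[
X_t=\frac{1}{\sqrt{\omega_0v_t(\gamma)}}\frac{\partial(\phi^TY_t)}{\partial\beta},\qquad Z_t=\frac12\frac{\partial\log v_t(\gamma)}{\partial\beta},\qquad W_t=(X_t,Z_t).
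\]
Evaluating them at $\beta_0$, put
\[
U_t=(W_t-\E W_t)\,\xi_g(\eta_t)+(\E X_t)\,\eta_t,\qquad \cI=\E\,U_tU_t^T .
\]

\begin{thm}\label{thm1}
Let A1--A5 hold and $0<\kappa<1/6$. Then
\[
\hat\theta_1\toP\theta_{10},\qquad \int|\hat g-g|\toP0,\qquad \frac1n\sum_{t=1}^n\xi_{\hat g}(\hat\eta_t)\xi_{\hat g}(\hat\eta_t)^T\toP\Sigma .
\]
\end{thm}

\begin{thm}\label{thm2}
Let A1--A5 hold. Then $\cI$ and $\tilde I$ are positive definite, and the following statements hold.
\begin{enumerate}
\item[(a)] If $1/8\le\kappa<1/6$, the NM-QMLE is semiparametrically efficient:
\begin{equation}\label{main}
\sqrt n(\hat\theta_1-\theta_{10})=\frac1{\sqrt n}\sum_{t=1}^n\tilde I^{-1}\tilde\ell_t+o_p(1)\xrightarrow{d}N(0,\tilde I^{-1}).
\end{equation}
\item[(b)] For every $0<\kappa<1/6$,
\begin{equation}\label{mainb}
\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{t=1}^n\cI^{-1}U_t+o_p(1).
\end{equation}
Moreover, \eqref{main} holds for the estimator $(\hat\phi,\tilde\omega,\tilde\omega\hat\gamma)$, where $\tilde\omega=\hat\omega(\hat m_2-\hat m_3\hat m_1)$ and $\hat m_j=n^{-1}\sum_t\hat\eta_t^{\,j}$.
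\end{enumerate}
\end{thm}

\begin{rem}
The limit does not depend on $c_n$, and $\hat K$ need not converge. The matrix $\tilde I$ is a continuous function of $\Sigma$, $m_3$, $\E\eta_t^4$ and the first two moments of the bounded matrix $G_t$. By Theorem~\ref{thm1}, its plug-in estimator is consistent. Hence Wald intervals have the nominal asymptotic coverage at each fixed $(\theta_{10},g)$, with no adjustment for the selection of $K$.
\end{rem}

\begin{rem}
Assumptions A4 and A5 hold for the standardized Student laws with more than four degrees of freedom, for skew normal and Laplace laws, and for gamma and beta laws with shape parameters above two. Assumption A4 is not made by \citet{CSW2025}, and our theorems say nothing about densities with infinite information. They also do not cover the ICL criterion of that paper, whose penalty is not of the form \eqref{IC}.
\end{rem}

\begin{rem}\label{remfixed}
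In the fixed-$K$ theory of \citet{CSW2025}, the influence function for $\beta$ has the form $RW_t\xi_f(\eta_t)+k(\eta_t)$, with a constant matrix $R$, a function $k$ and a finite normal mixture $f$. Suppose that it equals $\cI^{-1}U_t$. Centering given $\eta_t$ yields $\cI R(W_t-\E W_t)\xi_f=(W_t-\E W_t)\xi_g$. Multiply by $(W_t-\E W_t)^T$ and average over $Y_t$. This gives $\xi_g(\eta_t)=R'\xi_f(\eta_t)$ for a $2\times2$ matrix $R'$, which is invertible because $\Sigma$ is. For a Student density this is impossible, since $\xi_g$ is bounded and $\xi_f$ is not.
\end{rem}

\section{Conclusion}

When the number of components is selected by a standard information criterion, the NM-QMLE of a stationary DAR($p$) model attains the semiparametric information bound under a finite fourth moment and finite Fisher information. The result is asymptotic and concerns the global maximizer. We have not studied its computation or its finite-sample behavior, and we do not claim that the range of $\kappa$ is the widest possible.

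\appendix

\section{Lemmas}

Throughout, A1--A5 hold and $0<\kappa<1/6$. The letter $C$ denotes a constant and $L$ a factor of the form $C(\log n)^C$. Both may change from line to line. Inequalities that involve the data are asserted with probability tending to one. We write $\jx=(1+x^2)^{1/2}$, and $\Pn$ or a bar for an average over $t=1,\dots,n$. Put
\[
s=n^{-\kappa},\quad B=n^{1/4},\quad M=(ns)^{1/5},\quad \eps=M^{-2},\quad \nu=\frac{1-6\kappa}5,\quad \rho=n^{-3C_0-5}.
\]
Then
\begin{equation}\label{rates}
M/s=n\eps^2,\qquad \eps=s^2n^{-2\nu},\qquad n^{-2/5}\le\eps\le n^{-1/3},\qquad n^{-3/4}\le s^4n^{-\nu}.
\end{equation}

\paragraph{Residuals.}
For $\beta\in\cB$, let $\Delta=\beta-\beta_0$, $\delta=|\Delta|$ and
\[
e_t=\frac{y_t-\phi^TY_t}{\sqrt{\omega_0v_t(\gamma)}}=A_t\eta_t,\qquad A_tx=a_tx+b_t,\qquad a_t=\sqrt{\frac{v_t(\gamma_0)}{v_t(\gamma)}},\qquad b_t=-X_t^T\Delta .
\]
By A1, the functions $\log a_t$, $b_t$, $W_t$ and their derivatives in $\beta$ are bounded uniformly in $(\beta,Y_t)$. We have $\partial e_t/\partial\beta=-X_t-e_tZ_t$ and $\partial\log a_t/\partial\beta=-Z_t$. Expectations of $X_t,Z_t,W_t$ are always taken at $\beta_0$. Given the past, $e_t$ has density $g_t(x)=a_t^{-1}g(A_t^{-1}x)$.

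We use some standard consequences of A4 \citep{HS1967,BKRW1993}. The density $g$ is bounded and uniformly continuous, so $\int g\log g$ is finite by A3. The function $\sqrt g$ is locally absolutely continuous with derivative $-\psi_g\sqrt g/2$. The location-scale family is differentiable in quadratic mean. Thus, uniformly in $Y_t$ as $\delta\to0$,
\begin{equation}\label{dqm}
\sqrt{g_t}=\sqrt g-\tfrac12\sqrt g\,\xi_g^TW_t^T\Delta+o(\delta)\qquad\text{in }L^2(dx).
\end{equation}

\begin{lem}\label{lemid}
The matrices $\Sigma$ and $\cI_1=\E(W_t-\E W_t)\Sigma(W_t-\E W_t)^T$ are positive definite, and $\cI=\cI_1+\E X_t\,\E X_t^T$. If $\beta\ne\beta_0$, the random density $g_t$ is not almost surely constant.
\end{lem}

\begin{proof}
Integration by parts gives $\E\xi_g(\eta_t)=0$ and $\E\{\xi_g(\eta_t)(\eta_t,\eta_t^2-1)\}=\mathrm{diag}(1,2)$. So $\Sigma$ is positive definite. The formula for $\cI$ follows from the independence of $Y_t$ and $\eta_t$.

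The vector $Y_t$ has a Lebesgue density, so an almost sure polynomial identity in $Y_t$ holds identically. Evaluating such an identity at $Y_t=0$ shows that $u^TX_t$ or $u^TZ_t$ can be constant only if it is zero, and that $a_t$ can be constant only if it is one. If $u^T\cI_1u=0$, then $u^TX_t$ and $u^TZ_t$ are constant, so $u=0$. If $g_t$ is constant, so are its mean $b_t$ and variance $a_t^2$, and then $\beta=\beta_0$.
\end{proof}

Let $\cM(\sigma)$ be the set of convolutions of $\varphi_\sigma$ with probability measures. It is convex, decreases in $\sigma$, and contains every finite normal mixture with all $\sigma_k\ge\sigma$. Put
\[
\Lambda(\sigma)=\sup_{f\in\cM(\sigma)}\int g\log(f+2\rho).
\]
If $f,F\in\cM(\sigma)$ and the density $q$ has finite Fisher information, integration by parts gives
\begin{equation}\label{ibp}
\int\frac{F''}{f+\rho}\,q=\int\frac{-F'}{f+\rho}\Big(\frac{-f'}{f+\rho}-\psi_q\Big)q .
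\end{equation}
Parts (a) and (b) of the next lemma are variants of bounds in \citet{JZ2009} and \citet{GV2001}.

\begin{lem}\label{lemmix}
Let $s/C\le\sigma\le Cs$.
\begin{enumerate}
\item[(a)] For $f\in\cM(\sigma)$ and $0\le j\le3$, the $j$th derivatives of $\log(f+\rho)$ and $\log(f+2\rho)$ are bounded by $Ls^{-j}$. For a finite mixture $f$ with all $\sigma_k\ge\sigma$, and $z_k=(x-\mu_k)/\sigma_k$,
\[
\sum_kp_k\varphi_{\sigma_k}(x-\mu_k)|z_k|^j\le L\{f(x)+\rho\},\qquad 0\le j\le4 .
\]
\item[(b)] Fix $r>0$ and use the supremum norm on $[-CM,CM]$. The triples $(f,f',f'')$, $f\in\cM(\sigma)$, have an $n^{-r}$-net with at most $\exp(Ln\eps^2)$ points. Every $f\in\cM(\sigma)$ is within $n^{-r}$ of a mixture of at most $Ln\eps^2$ normal densities with variance $\sigma^2$.
\item[(c)] $\Lambda(\sigma)\ge\int g\log g-C\sigma^2$, and $\Lambda(\sigma)-\Lambda(\sigma')\le C(\sigma'^2-\sigma^2)$ for $\sigma'>\sigma$.
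\end{enumerate}
\end{lem}

\begin{proof}
(a) The components with $|z_k|\le\log n$ contribute at most $(\log n)^jf(x)$. The others contribute less than any power of $n^{-1}$, hence less than $\rho$. The same splitting of the convolution integral gives $|f^{(j)}|\le Ls^{-j}(f+\rho)$. Together with $f\le C/s$, this proves the first claim.

(b) Fourier inversion gives $|f^{(j)}|\le2^{j/2}(j!)^{1/2}\sigma^{-j-1}$. Expand $f$ to order $\lceil\log n\rceil$ about the nearest point $i\sigma$, $i\in\mathbb Z$. The errors in $f,f',f''$ are smaller than any power of $n^{-1}$. On $[-CM,CM]$ the expansions involve $d\le LM/s=Ln\eps^2$ coefficients $\sigma^jf^{(j)}(i\sigma)/j!$, each bounded by $C/s$. Rounding them to multiples of $n^{-r-2}$ gives the net. The coefficient vector is the mean of a bounded $\R^d$-valued function under the mixing measure. By Carath\'eodory's theorem, some measure with at most $d+1$ atoms has the same vector.

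(c) Let $f_r=f*\varphi_{\sqrt r}$ and $\psi=-f_r'/(f_r+2\rho)$. By the heat equation and \eqref{ibp} with $2\rho$ in place of $\rho$,
\[
\frac{d}{dr}\int g\log(f_r+2\rho)=\frac12\int\psi(\psi-\psi_g)g\ge-\frac18\int\psi_g^2g .
\]
Integrate in $r$, first with $f=g$ and then with $f\in\cM(\sigma)$.
\end{proof}

For a function $\chi_t(x)=\chi(Y_t,x)$, define
\[
\Gn\chi=\Pn\Big\{\chi_t(\eta_t)-\int\chi_tg\Big\},\qquad \|\chi\|^2=\Pn\int|\chi_t|^2g .
\]

\begin{lem}\label{lemunif}
Let $j\in\{0,1,2\}$ and $\Gamma=\Gamma_n\ge1$. Consider a deterministic family of functions with $|\chi(Y,x)|\le\Gamma\jx^j$. Suppose that it has an $n^{-2}$-net, in the supremum norm on $\R^p\times[-M,M]$, with at most $\exp(Ln\eps^2)$ members. Then, simultaneously over the family,
\[
|\Gn\chi|\le L\big(\eps\|\chi\|+\Gamma\eps^{2-j/2}\big)\le L\Gamma\eps .
\]
\end{lem}

\begin{proof}
Put $\chi^M=\chi1\{|x|\le M\}$ and $\Gamma'=\Gamma\langle M\rangle^j$. Since $e^x\le1+x+x^2$ on $[-1,1]$, successive conditioning gives $\E\exp(nr\,\Gn\chi^M-nr^2\|\chi^M\|^2)\le1$ for $|r|\le1/\Gamma'$. A union bound over the net and over $r=\pm2^{-i}/\Gamma'$, $0\le i\le n$, yields
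\[
|\Gn\chi^M|\le|r|\,\|\chi^M\|^2+L\eps^2/|r| .
\]
Take $|r|$ within a factor two of $\min(1/\Gamma',\eps/\|\chi^M\|)$. This gives the bound $L(\eps\|\chi^M\|+\Gamma'\eps^2)$, which extends from the net to the family. Finally, $\E\langle\eta_t\rangle^j1\{|\eta_t|>M\}\le CM^{j-4}$ by A5. So Markov's inequality bounds the remaining part by $L\Gamma\eps^{2-j/2}$.
\end{proof}

Every family to which we apply Lemma~\ref{lemunif} is indexed by $\beta$, by at most two members of $\cM(s/C)$, and possibly by a scalar in $[1,n]$. The mixtures enter through their values and first two derivatives at $A_tx$, and all denominators are at least $\rho$. For $|x|\le M$ the dependence on these arguments is Lipschitz with constant $n^C$, so Lemma~\ref{lemmix}(b) supplies the net.

As a first application, $S^2=S^2(\beta)=\Pn e_t^2$ equals $\Pn(a_t^2+b_t^2)+o_p(1)$ uniformly in $\beta$. Since $\max_t|\eta_t|=o_p(n^{1/4})$ by A5, we have
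\begin{equation}\label{range}
1/C\le S\le C,\qquad \max_t|e_t|\le BS/2\qquad\text{for all }\beta\in\cB .
\end{equation}
The first two derivatives of $S$ are also bounded by $C$.

\begin{lem}\label{lemperm}
Let $\cB_n$ be a deterministic set of at most $n^C$ points in a sufficiently small fixed ball about $\beta_0$. For $\beta\in\cB_n$, let $\chi_\beta:\R\to\R$ depend on the data only through the order statistics of $e_1(\beta),\dots,e_n(\beta)$, in a measurable way. Let $w_t$ be a function of $(\beta,Y_t)$ with $|w_t|\le1$. Then, simultaneously over $\cB_n$,
\[
\big|\Pn(w_t-\bar w)\chi_\beta(e_t)\big|\le L(\delta+n^{-1/2})\{\Pn\chi_\beta(e_t)^2\}^{1/2}.
\]
\end{lem}

\begin{proof}
Fix $\beta$ and condition on $Y_1$. Then $Y_t$ is a function of $e_1,\dots,e_{t-1}$. Let $P$ be the law of $(e_1,\dots,e_n)$.

\emph{Change of measure.} Let $H(x)$ be the supremum of $|\sqrt{g_t(x)}-\sqrt{g(x)}|$ over all values of $Y_t$. Since $|\log a_t|+|b_t|\le C\delta$,
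\[
H(x)\le C\delta\sqrt{g(x)}+C\int_{|y-x|\le C\delta\jx}|(\sqrt g)'(y)|\,dy .
\]
For small $\delta$ we have $\jx\le2\langle y\rangle$ on the range of integration. The Cauchy--Schwarz inequality, Fubini's theorem and A4 then give $\int H^2\le C\delta^2$. Put $q_0=g+H^2$ and $q=q_0/\int q_0$. We have $g_t\le2q_0$ and $(g_t-q_0)^2\le8H^2q_0$. Therefore
\[
\int g_t^2/q\le\Big(1+\int H^2\Big)\Big(1+8\int H^2\Big)\le1+C\delta^2 .
\]
Let $Q$ make the $e_t$ i.i.d.\ with density $q$. Successive conditioning gives $\E_Q(dP/dQ)^2\le e^{Cn\delta^2}$. So every event $E$ satisfies
\begin{equation}\label{change}
P(E)^2\le e^{Cn\delta^2}Q(E).
\end{equation}

\emph{The bound under $Q$.} Condition also on the order statistics, so that the residuals appear in uniformly random order. Put $x_t=\chi_\beta(e_t)-\Pn\chi_\beta(e_t)$ and $N^2=\sum_tx_t^2$, which is now fixed. The conditional mean of $x_t$ given $e_1,\dots,e_{t-1}$ is $x_t^\circ=(n-t+1)^{-1}\sum_{j\ge t}x_j$. Its conditional second moment is at most $N^2/(n-t+1)$. Hence the martingale differences $d_t=x_t-x_t^\circ$ satisfy
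\[
\sum_t(d_t^2+\E_{t-1}d_t^2)\le10N^2\log n .
\]
We use the self-normalized bound of \citet{BT2008}, which here follows from $e^{x-x^2/2}\le1+x+x^2/2$. For predictable weights $|w_t'|\le1$ and real $r$, this inequality gives $\E\exp(r\sum_tw_t'd_t)\le\exp(5r^2N^2\log n)$. Thus
\[
Q\Big(\Big|\sum_tw_t'd_t\Big|>N\sqrt{20T\log n}\Big)\le2e^{-T},\qquad T>0 .
\]
Since $x_1^\circ=0$ and $x_{t+1}^\circ-x_t^\circ=-d_t/(n-t)$, the quantity
\[
(n-t+1)x_t^\circ=-\sum_{j<t}\frac{n-t+1}{n-j}\,d_j
\]
is such a sum for each $t$. Writing $\sum w_tx_t=\sum w_td_t+\sum w_tx_t^\circ$, we obtain $|\sum w_tx_t|\le LN\sqrt T$ outside an event of $Q$-probability $2(n+1)e^{-T}$.

Take $T=C(n\delta^2+\log n)$ with $C$ large, apply \eqref{change}, and sum over $\cB_n$. The claim follows because $\sum w_tx_t=\sum(w_t-\bar w)\chi_\beta(e_t)$ and $N^2\le n\Pn\chi_\beta(e_t)^2$.
\end{proof}

\paragraph{Near-optimal pairs.}
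We absorb $\omega$ into the mixture. Let $f$ be the density of $(\omega/\omega_0)^{1/2}$ times a variable with density $g_{\theta_2}$. From now on $p_k,\mu_k,\sigma_k$ are the parameters of $f$, and components of weight zero are dropped. The constraints become
\begin{equation}\label{adm}
\sum_kp_k\mu_k=0,\qquad \sigma_k\ge sS(\beta),\qquad |\mu_k|\le BS(\beta),
\end{equation}
and the variance $V$ of $f$ is free, with $\omega=\omega_0V$. The NM-QMLE is a pair $(\hat\beta,\hat f)$ that maximizes
\[
J(\beta,f)=\Pn\{\log f(e_t)+\log a_t\}-\frac{3c_nK}{2n}
\]
subject to \eqref{adm}. A sequence of random pairs $(\beta,f)$ is called \emph{near-optimal} if, with probability tending to one, $f$ maximizes $J(\beta,\cdot)$ subject to \eqref{adm} and $J(\beta,f)\ge\max J-n^{-5}$. Lemmas~\ref{lemfoc}--\ref{lemtarget} concern any such sequence. We write
\[
z_k=\frac{x-\mu_k}{\sigma_k},\qquad \tau_k=\frac{p_k\varphi_{\sigma_k}(x-\mu_k)}{f(x)},\qquad \psi=\frac{-f'}{f+\rho},\qquad \xi(x)=\begin{pmatrix}\psi(x)\\x\psi(x)-1\end{pmatrix}.
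\]
Under $\Pn$, a function with no displayed argument is evaluated at $e_t$. Put $\pi_k=\Pn\tau_k$.

\begin{lem}\label{lemfoc}
\begin{enumerate}
\item[(a)] $\min_tf(e_t)\ge n^3\rho$. Hence $\max_t|\xi(e_t)-\xi_f(e_t)|\le n^{-2}$.
\item[(b)] $\Pn\tau_k(z_k^2-1)\le0$, with equality if $\sigma_k>sS$. Also $\sigma_k\le2BS$.
\item[(c)] There are $\lambda$ and $\varrho$ with $\pi_k=p_k(1+\lambda\mu_k)$, $|\lambda|\le5|\bar e|/V$, $\Pn\psi_f=\varrho\bar e$ and $0\le\varrho\le5/V$. If $9BS|\lambda|<1$, then $\Pn\tau_kz_k=\lambda p_k\sigma_k$, $\varrho=1/V$, $\lambda=\bar e/V$ and
\begin{equation}\label{var}
S^2=V+\lambda\int x^3f+(sS)^4\,\Pn(f''/f).
\end{equation}
\item[(d)] If $\delta\toP0$, then
\begin{equation}\label{score0}
\Pn(W_t-\bar W)\xi+\varrho\bar X\bar e=\Pn(e_t\psi_f-1)\cdot O_p(\delta+n^{-1/2})+O_p(n^{-3/2}).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) Mix $f$ with the two components $N(\pm e_t,S^2)$, each of weight $1/(2n)$. This preserves \eqref{adm}. It raises the log-likelihood by at least $-\log\{Cnf(e_t)\}$, which cannot exceed the added penalty $3c_n$. So $f(e_t)\ge n^{-3C_0-1}/C\ge n^3\rho$. The second claim follows from \eqref{range} and Lemma~\ref{lemmix}(a).

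(b) The first claim is the first-order condition in $\sigma_k$. It shows that either $\sigma_k=sS$ or $\sigma_k^2=\Pn\tau_k(e_t-\mu_k)^2/\pi_k$. Now use \eqref{range}.

(c) The constraints are linear in $(p_k,p_k\mu_k,\sigma_k)$, so the Karush--Kuhn--Tucker conditions hold. Let $\lambda$ be the multiplier of the mean constraint. The condition in $p_k$ is $\pi_k/p_k=\lambda_0+\lambda\mu_k$, and summing with weights $p_k$ gives $\lambda_0=1$. If $|\mu_k|<BS$, the condition in $\mu_k$ is $\Pn\tau_kz_k/\sigma_k=\lambda p_k$. If $\mu_k=BS$, the left side is at least $\lambda p_k$, and it is negative by \eqref{range}. The case $\mu_k=-BS$ is symmetric. Thus
\[
\Pn\tau_kz_k/\sigma_k=\iota_k\lambda p_k,\qquad 0<\iota_k\le1,\qquad \iota_k=1\ \text{ if }|\mu_k|<BS .
\]
Using $e_t=\mu_k+\sigma_kz_k$ and summing over $k$, we get
\[
\Pn\psi_f=\lambda\sum_k\iota_kp_k,\qquad \bar e=\lambda\sum_kp_k(\mu_k^2+\iota_k\sigma_k^2).
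\]
The last sum lies in $[V/5,V]$, because $\sigma_k\le2|\mu_k|$ when $|\mu_k|=BS$. This proves the first assertion.

If $|\mu_k|=BS$ for some $k$, then by \eqref{range} and (b),
\[
|\lambda|p_k\ge\frac{\pi_kBS}{2\sigma_k^2}\ge\frac{p_k(1-BS|\lambda|)}{8BS},
\]
so $9BS|\lambda|\ge1$. Therefore $9BS|\lambda|<1$ implies that all $\iota_k$ equal one. In that case
\[
S^2=\sum_k\Pn\tau_k(\mu_k+\sigma_kz_k)^2=V+\lambda\sum_kp_k(\mu_k^3+3\mu_k\sigma_k^2)+\sum_k\sigma_k^2\,\Pn\tau_k(z_k^2-1).
\]
By (b), only components with $\sigma_k=sS$ contribute to the last sum. Since $f''/f=\sum_k\tau_k(z_k^2-1)/\sigma_k^2$, this is \eqref{var}.

(d) For $\beta'\in\cB$, dilate $f$ by the factor $c(\beta')=S(\beta')/S(\beta)$. The result satisfies \eqref{adm} at $\beta'$. Up to the unchanged penalty, its criterion value is
\[
\Psi(\beta')=\Pn\big[\log f\{e_t(\beta')/c(\beta')\}+\log a_t(\beta')\big]-\log c(\beta').
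\]
For $|x|\le CB$ and $j=1,2$ we have $|(\log f)^{(j)}(x)|\le C(B/s^2)^j$. The argument $e_t/c$ and its first two derivatives are $O(B)$. Consequently
\begin{equation}\label{lip}
|\nabla\Psi|\le Cn,\qquad |\nabla^2\Psi|\le Cn^2\qquad\text{on }\cB .
\end{equation}
Since $\Psi(\beta)\ge\sup\Psi-n^{-5}$ and $\beta$ stays away from the boundary, a gradient step shows that $|\nabla\Psi(\beta)|\le Cn^{-3/2}$. Direct differentiation, with $\nabla\log S=-S^{-2}\Pn(e_tX_t+e_t^2Z_t)$, gives
\[
\nabla\Psi(\beta)=\Pn(W_t-\bar W)\xi_f+\bar X\,\Pn\psi_f-\frac{\Pn(e_t\psi_f-1)}{S^2}\,\Pn\{e_tX_t+(e_t^2-1)(Z_t-\bar Z)\}.
\]
The last average is $O_p(n^{-1/2})$ at $\beta_0$ by A5, and its derivative in $\beta$ is uniformly $O_p(1)$. Now use (a) and (c).
\end{proof}

We next fix a deterministic comparison density. Let $s_\pm=s(1\pm\eps n^\nu)$, and choose $f^*\in\cM(s_+)$ such that $l^*=\log(f^*+2\rho)$ satisfies $\int gl^*\ge\Lambda(s_+)-1/n$. Put
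\[
\psi^*=-(l^*)',\qquad \xi^*(x)=\begin{pmatrix}\psi^*(x)\\x\psi^*(x)-1\end{pmatrix},\qquad u_t(x)=\log\{f(A_tx)+\rho\}+\log a_t-l^*(x).
\]

\begin{lem}\label{lemcons}
We have
\begin{gather}
\Pn\int u_tg\ge-L(\eps\|u\|+\eps^2+n^{-3/4}),\label{basic}\\
\Pn\int(\sqrt{g_t}-\sqrt f)^2\le Cs^2 .\label{hell}
\end{gather}
Moreover, $\delta\toP0$, $\int|f-g|\toP0$ and $V\ge1/2$.
\end{lem}

\begin{proof}
We construct a competitor at $\beta_0$, where $S=1+O_p(n^{-1/2})$ and so $sS\le s_+$. Lemma~\ref{lemmix}(b) gives a mixture $f_1$ of at most $Ln\eps^2$ components with variance $s_+^2$ and $|f_1-f^*|\le\rho$ on $[-M,M]$. Let $f_2=(1-1/n)f_1+\varphi_n/n$. On $[-n,n]$ we have $\varphi_n/n\ge3\rho$. Hence $\log f_2\ge l^*-2/n$ on $[-M,M]$, and $\log f_2\ge l^*-L$ on $[-n,n]$. The proportion of innovations outside $[-M,M]$ is at most $L\eps^2$.

Apply one EM step to the weights and means of $f_2$, keeping the variances fixed. The likelihood does not decrease, the component means move into the range of the $\eta_t$, and the overall mean becomes $\bar\eta$. Restore mean zero by mixing in one of the components $N(\pm BS,S^2)$ with weight $|\bar\eta|/(BS+|\bar\eta|)\le Ln^{-3/4}$. The result satisfies \eqref{adm} and has penalty at most $L\eps^2$. By near-optimality,
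\[
\Pn u_t(\eta_t)\ge-L(\eps^2+n^{-3/4}).
\]
Since $|u_t|\le L$, Lemma~\ref{lemunif} gives \eqref{basic}.

We have $\int g_t\log g_t=\int g\log g-\log a_t$. So \eqref{basic}, \eqref{rates} and Lemma~\ref{lemmix}(c) imply $\Pn\int g_t\log\{g_t/(f+\rho)\}\le Cs^2$. On the other hand, $\log x\ge2(1-x^{-1/2})$ gives
\[
\int g_t\log\frac{g_t}{f+\rho}\ge\int(\sqrt{g_t}-\sqrt f)^2-2\sqrt\rho\int\sqrt{g_t}.
\]
The last integral is bounded because $g$ has finite variance. This proves \eqref{hell}.

By \eqref{hell}, the $L^2(dx)$ norm of $\Pn\sqrt{g_t}$ tends to one. The maps $\beta\mapsto\sqrt{g_t}\in L^2(dx)$ are equicontinuous. So the ergodic theorem gives $\Pn\sqrt{g_t}\toP\E\sqrt{g_t}$ in $L^2(dx)$, uniformly on $\cB$. The norm of this limit is continuous in $\beta$. By Lemma~\ref{lemid} and strict convexity, it is less than one for $\beta\ne\beta_0$. Hence $\delta\toP0$. Now \eqref{dqm} and \eqref{hell} give $\int|f-g|\toP0$. Integrating $x^2$ over a large fixed interval gives $V\ge1/2$.
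\end{proof}

For a function $\chi$ on $\R$, write $\chi\circ A$ for the function $(Y_t,x)\mapsto\chi(A_tx)$. The next lemma shows that the fitted score converges.

\begin{lem}\label{lemscore}
$\|\xi\circ A-\xi_g\|\toP0$ and $\Pn(f''/f)\toP0$.
\end{lem}

\begin{proof}
In this proof let $\bar{\E}\chi=\Pn\int\chi_tg_t$, $\psi_t=\psi_{g_t}$ and $d_t=\psi-\psi_t$. Note that $\psi_t(A_tx)=\psi_g(x)/a_t$. Let $F=\sum_kp_kw_k\varphi_{\sigma_k}(\cdot-\mu_k)$, where either all $w_k=1$ or
\begin{equation}\label{weights}
w_k=1+\mu_k^2\,1\{\sigma_k\le1\}.
\end{equation}
Lemma~\ref{lemfoc}(b) gives $\Pn(F''/f)=\sum_kw_k\sigma_k^{-2}\Pn\tau_k(z_k^2-1)\le0$. The function $F$ is a member of $\cM(s/C)$ times a scalar in $[1,n]$. Since $w_k\le1+2x^2+2z_k^2$, Lemma~\ref{lemmix}(a) gives $|F''|/(f+\rho)\le Ls^{-2}\jx^2$. Apply Lemma~\ref{lemfoc}(a), Lemma~\ref{lemunif} and \eqref{ibp}. As $L\eps/s^2\to0$, we obtain
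\begin{equation}\label{key}
\bar{\E}\Big[\frac{-F'}{f+\rho}\,d_t\Big]=\Pn(F''/f)+o_p(1)\le o_p(1).
\end{equation}

\emph{The location score.} With $w_k=1$, \eqref{key} reads
\begin{equation}\label{loc}
\bar{\E}d_t^2\le-\bar{\E}\psi_td_t+o_p(1).
\end{equation}
Hence $\bar{\E}d_t^2$ and $\bar{\E}\psi^2$ are $O_p(1)$. On a compact interval in $\{g>0\}$, the $g_t$ converge uniformly to $g$. There $l=\log(f+\rho)$ satisfies $\int(l')^2dx=O_p(1)$, so $l$ is H\"older continuous of order $1/2$ with an $O_p(1)$ constant. Since $\int|f-g|\toP0$, it follows that $l\toP\log g$ uniformly on the interval. Thus, for every $C^1$ function $\chi$ with compact support in $\{g>0\}$,
\[
\bar{\E}[(\chi/g_t)d_t]=\Pn\int\chi'\,(l-\log g_t)\,dx\toP0 .
\]
Also $\bar{\E}(\psi_t-\chi/g_t)^2\toP\int(\psi_g-\chi/g)^2g$, which can be made arbitrarily small by the choice of $\chi$. Therefore $\bar{\E}\psi_td_t\toP0$, and \eqref{loc} gives $\bar{\E}d_t^2\toP0$. The equality in \eqref{key} now gives $\Pn(f''/f)\toP0$.

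\emph{The scale score.} Use the weights \eqref{weights}. Put $\tilde\tau_k=\tau_kf/(f+\rho)$ and $R=\sum_k\tilde\tau_k(1+|z_k|^3)$. Then
\[
\frac{-F'}{f+\rho}-\jx^2\psi=\sum_{\sigma_k\le1}\tilde\tau_k(\sigma_kz_k^3-2xz_k^2)-\sum_{\sigma_k>1}\tilde\tau_k\frac{x^2z_k}{\sigma_k},
\]
which is bounded in absolute value by $C\jx^2R$. So \eqref{key} implies
\begin{equation}\label{scale}
\bar{\E}[\jx^2d_t^2]\le\bar{\E}[\Upsilon_t\jx|d_t|]+o_p(1),\qquad \Upsilon_t=\jx(|\psi_t|+CR).
\end{equation}
We claim that $\bar{\E}R^{12}\le C$. By Jensen's inequality, the set $\{g_t\le4f\}$ contributes at most
\[
4\int R^{12}f\le4\int(1+|z|^3)^{12}\varphi_1(z)\,dz .
\]
On its complement, $g_t\le4(\sqrt{g_t}-\sqrt f)^2$, and $R\le L$ by Lemma~\ref{lemmix}(a). By \eqref{hell}, this part is at most $Ls^2\to0$. The claim follows.

H\"older's inequality and A5 now give $\bar{\E}(\jx R)^3\le C$. Together with A4, this shows that $\bar{\E}[\Upsilon_t^21\{\Upsilon_t>T\}]\le r(T)^2$ for a deterministic function $r(T)$ that tends to zero as $T\to\infty$. The right side of \eqref{scale} is thus at most
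\[
CT(\bar{\E}d_t^2)^{1/2}+r(T)\big(\bar{\E}[\jx^2d_t^2]\big)^{1/2}+o_p(1).
\]
Letting $n\to\infty$ and then $T\to\infty$ gives $\bar{\E}[\jx^2d_t^2]\toP0$. This proves the lemma, because
\[
|\xi(A_tx)-\xi_g(x)|\le\langle A_tx\rangle|d_t(A_tx)|+C\delta|\psi_g(x)|.\qedhere
\]
\end{proof}

\begin{lem}\label{lemrate}
\begin{enumerate}
\item[(a)] If a possibly random $\chi:\R\to\R^2$ satisfies $\|\chi\circ A-\xi_g\|\toP0$, then
\[
\Pn(W_t-\bar W)\int\chi g_t=-\cI_1\Delta+o_p(\delta).
\]
\item[(b)] We have $\delta\le L\eps$, $B\lambda\toP0$, $V\toP1$ and
\begin{equation}\label{score1}
\Pn(W_t-\bar W)\xi+\E X_t\,(\bar\eta-\E X_t^T\Delta)=o_p(\delta+n^{-1/2}).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) The maps $k\mapsto a_t^{-1/2}k(A_t^{-1}\cdot)$ are isometries of $L^2(dx)$. As $\delta\to0$ they tend strongly to the identity, uniformly in $t$. So the hypothesis gives $\Pn\int|\chi\sqrt{g_t}-\xi_g\sqrt g|^2\toP0$. The quantity in (a) equals
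\[
\frac1{n^2}\sum_{t,t'}(W_t-\bar W)\int\chi(\sqrt{g_t}+\sqrt{g_{t'}})(\sqrt{g_t}-\sqrt{g_{t'}}).
\]
By \eqref{dqm} and the Cauchy--Schwarz inequality, this is $-\Pn(W_t-\bar W)\Sigma(W_t-\bar W)^T\Delta+o_p(\delta)$. Now apply the ergodic theorem.

(b) The mean value theorem and the ergodic theorem give
\begin{equation}\label{moments}
\bar e=\bar\eta-\E X_t^T\Delta+o_p(\delta),\qquad S^2=\Pn\eta_t^2-2\,\E Z_t^T\Delta+o_p(\delta).
\end{equation}
We have $|\xi(A_tx)|\le Ls^{-1}\jx$ and $s^{-1}\eps^{3/2}\le\eps$, and $\|\xi\circ A\|\le C$ by Lemma~\ref{lemscore}. Lemma~\ref{lemunif} with $j=1$ therefore bounds both $\Gn(\xi\circ A)$ and $\Gn(W\,\xi\circ A)$ by $L\eps$. Since $\int\xi_gg=0$, the first bound and Lemma~\ref{lemscore} give $\Pn\xi\toP0$. Hence \eqref{score0} becomes
\begin{equation}\label{score2}
\Pn(W_t-\bar W)\xi+\varrho\,\E X_t\,(\bar\eta-\E X_t^T\Delta)=o_p(\delta+n^{-1/2}),\qquad 0\le\varrho\le10 .
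\end{equation}
By the two bounds and (a), the first term is $-\cI_1\Delta+o_p(\delta)+O_p(L\eps)$. As $\cI_1+\varrho\,\E X_t\E X_t^T\ge\cI_1>0$, we conclude that $\delta\le L\eps$.

It follows that $B|\lambda|\le10B|\bar e|\le Ln^{1/4-1/3}\to0$. So the second part of Lemma~\ref{lemfoc}(c) applies. Since $|\int x^3f|\le3BSV$, equation \eqref{var} and Lemma~\ref{lemscore} give $V\toP1$. Then $\varrho=1/V\toP1$, and \eqref{score2} gives \eqref{score1}.
\end{proof}

Lemma~\ref{lemscore} provides no rate. The last lemma shows that the fitted score does approach the deterministic function $\xi^*$ at a polynomial rate.

\begin{lem}\label{lemtarget}
We have $\Pn|\xi-\xi^*|^2\le Ln^{-\nu/4}$, $\|\xi^*\circ A-\xi_g\|\toP0$ and $\int|\xi^*-\xi_g|^2g\to0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lemrate}, $S$ and all $a_t$ are within $L\eps$ of one. So $f_t(x)=a_tf(A_tx)$ belongs to $\cM(s_-)$, and so does $(f_t+f^*)/2$. Since $e^{l^*+u_t}=f_t+a_t\rho\le f_t+2\rho$,
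\[
\Lambda(s_-)\ge\int g\log\frac{e^{l^*}+e^{l^*+u_t}}2=\int g\Big\{l^*+\frac{u_t}2+\log\cosh\frac{u_t}2\Big\}.
\]
Lemma~\ref{lemmix}(c) and \eqref{rates} give $\Lambda(s_-)-\int gl^*\le Cs^4n^{-\nu}$. As $|u_t|\le L$, we have $u_t^2\le L\log\cosh(u_t/2)$. Averaging over $t$ and using \eqref{basic} and \eqref{rates}, we get $\|u\|^2\le L(s^4n^{-\nu}+\eps\|u\|)$. Hence
\[
\|u\|\le Ls^2n^{-\nu/2}.
\]
Next, $|u_t^{(j)}|\le Ls^{-j}$ by Lemma~\ref{lemmix}(a). Integration by parts gives
\[
\int\jx^2(u_t')^2g=-\int\jx^2u_tu_t''g-\int u_tu_t'(2x-\jx^2\psi_g)g .
\]
By A5, $\|\jx u\|^2\le\|u\|\,\|\jx^2u\|\le L\|u\|$. The Cauchy--Schwarz inequality, A4 and A5 now yield
\[
\|\jx u'\|^2\le Ls^{-2}\|u\|+Ls^{-1}\|u\|^{1/2}\le Ln^{-\nu/4}.
\]
Since $u_t'(x)=\psi^*(x)-a_t\psi(A_tx)$, Lemma~\ref{lemmix}(a) gives
\[
|\xi(A_tx)-\xi^*(x)|+|\xi^*(A_tx)-\xi^*(x)|\le C\jx|u_t'(x)|+L\delta s^{-2}\jx^2 .
\]
Here $\delta s^{-2}\le Ln^{-2\nu}$. Thus $\|\xi\circ A-\xi^*\|^2$ and $\|\xi^*\circ A-\xi^*\|^2$ are at most $Ln^{-\nu/4}$. The last two claims follow from Lemma~\ref{lemscore}. For the first, apply Lemma~\ref{lemunif} to $|\xi-\xi^*|^2\circ A$ with $j=2$ and $\Gamma=Ls^{-2}$.
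\end{proof}

\section{Proof of Theorem \ref{thm1}}

The pair $(\hat\beta,\hat f)$ is near-optimal. Lemma~\ref{lemcons} gives $\hat\beta\toP\beta_0$ and $\int|\hat f-g|\toP0$. Lemma~\ref{lemrate} gives $\hat\omega/\omega_0=V\toP1$. Since $\hat g(x)=\sqrt V\hat f(\sqrt Vx)$, the first two claims follow.

Lemma~\ref{lemunif} with $j=2$ and $\Gamma=Ls^{-2}$, together with Lemma~\ref{lemscore}, gives $\Pn\xi\xi^T\toP\Sigma$. The third claim follows from Lemma~\ref{lemfoc}(a) and the identity $\xi_{\hat g}(\hat\eta_t)=\mathrm{diag}(\sqrt V,1)\,\xi_{\hat f}(e_t)$. \qed

\section{Proof of Theorem \ref{thm2}}

\emph{Step 1: reduction to a grid.}
Let $\cB_n$ consist of the points of $n^{-7}\mathbb Z^{2p}$ in a small ball about $\beta_0$. For fixed $\beta$, the problem of maximizing $J(\beta,\cdot)$ subject to \eqref{adm} depends only on the order statistics of the $e_t(\beta)$. By the measurable maximum theorem, we may choose a maximizer $f_\beta$ that is a measurable function of them.

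Let $\check\beta$ be a point of $\cB_n$ nearest to $\hat\beta$, so that $|\check\beta-\hat\beta|\le Cn^{-7}$. By \eqref{lip}, $J(\check\beta,f_{\check\beta})\ge\max J-Cn^{-6}$. Hence $(\check\beta,f_{\check\beta})$ is near-optimal, and it suffices to prove \eqref{mainb} for $\check\beta$. Step~2 refers to this pair.

\medskip
\emph{Step 2: the expansion for $\beta$.}
Apply Lemma~\ref{lemperm} to the entries of $W_t$ and the coordinates of $\xi-\xi^*$, where at each grid point $\xi$ is computed from $f_\beta$. At $\check\beta$, Lemma~\ref{lemtarget} then gives
\begin{equation}\label{replace}
|\Pn(W_t-\bar W)(\xi-\xi^*)|\le Ln^{-\nu/8}(\delta+n^{-1/2})=o_p(\delta+n^{-1/2}).
\end{equation}
Write
\[
\Pn(W_t-\bar W)\xi^*=N(\beta)+\Pn(W_t-\bar W)\int\xi^*g_t,\qquad N(\beta)=\Gn(W\,\xi^*\circ A)-\bar W\,\Gn(\xi^*\circ A).
\]
The second term is $-\cI_1\Delta+o_p(\delta)$ by Lemmas~\ref{lemrate}(a) and~\ref{lemtarget}. The functions $W_t\xi^*(A_tx)$ and $\xi^*(A_tx)$ and their derivatives in $\beta$ are bounded by $Ls^{-2}\jx^2$. So Lemma~\ref{lemunif} gives $\sup_\cB|\nabla N|\le L\eps/s^2\to0$, and $N(\check\beta)=N(\beta_0)+o_p(\delta)$.

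The function $\xi^*$ is deterministic and tends to $\xi_g$ in $L^2(g)$. The variance formula for martingales and the ergodic theorem therefore give
\[
N(\beta_0)=\Pn\{W_t(\beta_0)-\E W_t\}\xi_g(\eta_t)+o_p(n^{-1/2}).
\]
Substituting these expansions and \eqref{replace} into \eqref{score1}, we obtain
\[
\bar U-\cI\Delta=o_p(\delta+n^{-1/2}).
\]
By Lemma~\ref{lemid}, $\cI$ is positive definite, and $\bar U=O_p(n^{-1/2})$. Hence $\delta=O_p(n^{-1/2})$, and \eqref{mainb} follows.

\medskip
\emph{Step 3: the expansion for $\omega$.}
Return to the pair $(\beta,f)=(\hat\beta,\hat f)$, and put $\mathbf c=2\,\E Z_t-m_3\E X_t$. By \eqref{moments}, $\bar e=O_p(n^{-1/2})$ and
\begin{equation}\label{omega}
S^2-m_3\bar e-1=\bar\zeta-\mathbf c^T\Delta+o_p(n^{-1/2}).
\end{equation}
We have $\tilde\omega/\omega_0=S^2-\bar e\,\Pn e_t^3/V$. So, for every $0<\kappa<1/6$, the quantity $\tilde\omega/\omega_0-1$ has the expansion \eqref{omega}.

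For $\hat\omega$, we first show that $\int x^3f\toP m_3$. Let $\bar e_k=\Pn(\tau_ke_t)/\pi_k$ and $q_k=\Pn(\tau_ke_t^2)/\pi_k$. Since $B\lambda\toP0$, parts (b) and (c) of Lemma~\ref{lemfoc} give, for all $k$,
\[
p_k\le2\pi_k,\qquad |\bar e_k-\mu_k|=|\lambda|\sigma_k^2p_k/\pi_k\le\sigma_k/2,\qquad \sigma_k^2\le(sS)^2+q_k+\sigma_k^2/4 .
\]
Thus $\mu_k^2+\sigma_k^2\le C(1+q_k)$. By Jensen's inequality,
\[
\int x^4f\le C\Big(1+\sum_k\pi_kq_k^2\Big)\le C(1+\Pn e_t^4)=O_p(1).
\]
Together with $\int|f-g|\toP0$, this proves $\int x^3f\toP m_3$. Now \eqref{var}, the relation $\lambda=\bar e/V$ and Lemma~\ref{lemscore} give
\[
\hat\omega/\omega_0=V=S^2-m_3\bar e+o_p(n^{-1/2})+o_p(s^4).
\]
If $\kappa\ge1/8$, then $s^4\le n^{-1/2}$, so $\hat\omega/\omega_0-1$ also has the expansion \eqref{omega}.

\medskip
\emph{Step 4: identification of the influence function.}
The expansion \eqref{main} is preserved by smooth reparametrization, so we may verify it for $(\beta,\log\omega)$. In these coordinates, \eqref{eff} gives
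\[
G_t=\begin{pmatrix}X_t&Z_t\\0&1/2\end{pmatrix},\qquad
\tilde\ell_t=\begin{pmatrix}U_t\\0\end{pmatrix}+\frac{\zeta_t}{\E\zeta_t^2}\begin{pmatrix}\mathbf c\\1\end{pmatrix}.
\]
Here $\E\zeta_t^2>0$ because $\eta_t$ has a density. Since $\E U_t\zeta_t=0$,
\[
\tilde I=\begin{pmatrix}\cI&0\\0&0\end{pmatrix}+\frac1{\E\zeta_t^2}\begin{pmatrix}\mathbf c\\1\end{pmatrix}\begin{pmatrix}\mathbf c\\1\end{pmatrix}^T .
\]
This matrix is positive definite, and multiplication shows that
\[
\tilde I^{-1}\tilde\ell_t=\begin{pmatrix}\cI^{-1}U_t\\ \zeta_t-\mathbf c^T\cI^{-1}U_t\end{pmatrix}.
\]
This is the influence function found in \eqref{mainb} and \eqref{omega}. Finally, $\tilde\ell_t$ is a stationary, ergodic and square-integrable martingale difference sequence. The martingale central limit theorem gives the normal limit in (a) and (b). \qed

\end{document}
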